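# A SHORT CONVERGENCE PROOF FOR A PROXIMAL-TYPE METHOD FOR NON-MONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Djafari Rouhani and Mohebbi on equilibrium problems in Hilbert spaces. The bifunction is of Lipschitz type, upper semicontinuous in its first argument, and convex and lower semicontinuous in its second. The theorem says that their algorithm, with parameter $\mu\in(0,\frac12)$, converges strongly to a solution whenever the dual problem is solvable or the iterates are bounded. Our proof rests on one contraction estimate and uses neither weak convergence nor subsequences. The same estimate extends the theorem to $\mu<\frac34$, and an example shows that it fails for $\mu\ge\frac34$.

**Keywords.** Equilibrium problem; Non-monotone bifunction; Shrinking projection; Strong convergence.

**2020 Mathematics Subject Classification.** 90C33, 90C25, 65K15.

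## 1. INTRODUCTION

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $f:K\times K\to\mathbb R$ is a bifunction. The solution sets of the equilibrium problem and of its dual are
$$S(f,K)=\{x\in K: f(x,y)\ge0\ \ \forall y\in K\},\qquad S_D(f,K)=\{x\in K: f(y,x)\le0\ \ \forall y\in K\}.$$

This problem, studied by Fan [7] and by Blum and Oettli [2], includes variational inequalities and convex minimization. Most algorithms for it require some monotonicity of $f$. Methods that require $S_D(f,K)\ne\emptyset$ instead were developed by Strodiot, Vuong and Nguyen [11], Dinh and Kim [4], and Deng, Hu and Fang [3]. Dinh, Thanh, Tuyen and Chen [5] also dispense with joint weak continuity.

In another direction, Malitsky and Semenov [9] used an idea of Popov [10] to design a strongly convergent method for monotone variational inequalities with only one projection onto $K$ per iteration. Hieu [8] extended it to pseudo-monotone bifunctions.

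Djafari Rouhani and Mohebbi [6] recently proposed Algorithm 1 below, which combines one proximal step with an adaptive stepsize and a shrinking projection. It generates two sequences $\{x_k\}$ and $\{y_k\}$. Their main result [6, Theorem 3.8] states that, under conditions $A_1$–$A_3$ below, $\{x_k\}$ converges strongly to a solution if $S_D(f,K)\neq\emptyset$ or $\{x_k\}$ is bounded.

Their proof, the only one we know, obtains the limit $x^*$ of $\{x_k\}$ from weak cluster points and the Kadec–Klee property. Most of the remaining work concerns $\{y_k\}$. This sequence is shown to be bounded by contradiction, using a lemma on subsequences of unbounded sequences. A separate argument with upper and lower limits then gives $y_{k+1}-y_k\to0$ and a subsequence tending to $x^*$.

We replace that analysis by one observation. If $T_k$ is the sum of the squared sides of the triangle with vertices $x^*,y_k,y_{k+1}$, then the inequality defining the $k$-th cut of the algorithm gives
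$$T_k\le q\,T_{k-1}+o(1)\qquad\text{with } q<1.$$
Hence the whole sequence $\{y_k\}$ tends to $x^*$, and its boundedness need not be established first.

The other ingredients are known, and we include their short proofs. Lemma 3.1 corresponds to Lemma 3.1 and inequality (3.37) of [6]; its pairing of two consecutive proximal inequalities also appears in [8, 9]. The Cauchy argument in Lemma 3.2 is standard for the shrinking projection method of Takahashi, Takeuchi and Kubota [12]. The cut is evaluated at $x^*$ in [6] as well. In [8, 9], a related cut is evaluated at $x_{k+1}$ and the resulting inequalities are summed.

Section 2 contains the assumptions and the proximal inequality. Section 3 proves the theorem and then determines the admissible range of $\mu$.

## 2. PRELIMINARIES

We write $\to$ for convergence in norm and $P_C$ for the metric projection onto a nonempty closed convex set $C\subset H$. If $g:C\to\mathbb R$ is convex and lower semicontinuous, $x\in H$ and $\lambda>0$, then $g+\frac1{2\lambda}\|\cdot-x\|^2$ has a unique minimizer on $C$ (see [1, Chapter 12]).

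**Lemma 2.1.** *This minimizer $z$ satisfies*
$$\frac1\lambda\langle y-z,x-z\rangle\le g(y)-g(z),\qquad\forall y\in C.\tag{2.1}$$

*Proof.* For $t\in(0,1]$, compare the values at $z$ and $z+t(y-z)$. By convexity,
$$0\le t\,(g(y)-g(z))-\frac t\lambda\langle y-z,x-z\rangle+\frac{t^2}{2\lambda}\|y-z\|^2.$$
Divide by $t$ and let $t\to0$. $\square$

For $g=0$ we have $z=P_C(x)$, and (2.1) becomes
$$\|y-P_C(x)\|^2\le\|y-x\|^2-\|P_C(x)-x\|^2,\qquad\forall y\in C.\tag{2.2}$$

The assumptions on $f$ are those of [6].

$A_1$: For each $y\in K$, the function $f(\cdot,y)$ is upper semicontinuous.

$A_2$: For each $x\in K$, the function $f(x,\cdot)$ is convex and lower semicontinuous.

$A_3$: There are $c_1,c_2>0$ such that, for all $x,y,z\in K$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2 .$$

## 3. MAIN RESULTS

We assume $A_1$–$A_3$ in this section. Here is the algorithm of [6], with names given to the recurring expressions.

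---

**Algorithm 1**

**Initialization:** Choose $x_{-1},x_0,y_{-1}\in K$, $\lambda_{-1},\lambda_0>0$ and $\mu\in(0,\frac12)$. Set $B_0=K$, and obtain $y_0$ from (3.1) with $k=-1$.

**Iterative Steps:** For $k\ge0$, compute
$$y_{k+1}=\operatorname*{Argmin}_{y\in K}\Big\{f(y_k,y)+\frac1{2\lambda_k}\|y-x_k\|^2\Big\}.\tag{3.1}$$
Write $d_j=\|y_{j+1}-y_j\|^2$ and $\Delta_k=f(y_{k-1},y_{k+1})-f(y_{k-1},y_k)-f(y_k,y_{k+1})$, and set
$$\lambda_{k+1}=\begin{cases}\lambda_k,&\Delta_k\le0,\\[2pt] \min\Big\{\lambda_k,\dfrac{\mu(d_{k-1}+d_k)}{2\Delta_k}\Big\},&\Delta_k>0.\end{cases}\tag{3.2}$$
With
$$h_k(x)=\frac{\langle y_{k+1}-y_k,x_{k-1}-y_k\rangle}{\lambda_{k-1}}+\frac{\langle x-y_{k+1},x_k-y_{k+1}\rangle}{\lambda_k}-\frac{\mu(d_{k-1}+d_k)}{2\lambda_{k+1}},\tag{3.3}$$
put
$$B_{k+1}=\{x\in B_k:h_k(x)\le0\},\qquad x_{k+1}=P_{B_{k+1}}(x_0).$$

---

The choice of $y_0$ is implicit in [6], where it is used in Lemma 3.5. Each $h_k$ is continuous and affine, so the sets $B_k$ are closed, convex and nested. The stepsizes stay positive by the next lemma, so the algorithm can break down only if some $B_k$ is empty. As in [6], the hypothesis that $\{x_k\}$ is bounded presupposes that this does not happen.

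**Lemma 3.1.** *Let $c=\max\{c_1,c_2\}$. At every step $k\geq 0$ we have $\min\{\lambda_0,\frac\mu{2c}\}\le\lambda_{k+1}\le\lambda_k$ and*
$$h_k(y)\le f(y_k,y),\qquad\forall y\in K.\tag{3.4}$$

*Proof.* By $A_3$, $\Delta_k\le c(d_{k-1}+d_k)$. So the quotient in (3.2) is at least $\frac{\mu}{2c}$, and the bounds on $\lambda_{k+1}$ follow by induction.

Apply (2.1) to step $k-1$ at the point $y_{k+1}$, and to step $k$ at the point $y$. The first two terms of $h_k(y)$ then add up to at most
$$f(y_{k-1},y_{k+1})-f(y_{k-1},y_k)+f(y_k,y)-f(y_k,y_{k+1})=f(y_k,y)+\Delta_k .$$
In both cases of (3.2), $\Delta_k\le\frac{\mu(d_{k-1}+d_k)}{2\lambda_{k+1}}$. This gives (3.4). $\square$

**Lemma 3.2.** *If $S_D(f,K)\ne\emptyset$ or $\{x_k\}$ is bounded, then $B=\bigcap_{k\ge0}B_k$ is nonempty and $x_k\to P_B(x_0)$.*

*Proof.* If $z\in S_D(f,K)$, then $h_k(z)\le f(y_k,z)\le0$ at every step. By induction, $z$ lies in every $B_k$, so $x_k$ is defined and $\|x_k-x_0\|\le\|z-x_0\|$. Thus $\{x_k\}$ is bounded under either hypothesis.

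For $m\ge k\ge 0$ we have $x_m\in B_k$, so (2.2) gives
$$\|x_m-x_k\|^2\le\|x_m-x_0\|^2-\|x_k-x_0\|^2 .$$
Hence the bounded sequence $\{\|x_k-x_0\|\}$ is nondecreasing and therefore convergent, and $\{x_k\}$ is Cauchy. Its limit lies in every $B_k$. This limit is $P_B(x_0)$, because $\|x_k-x_0\|\le\|z-x_0\|$ for all $z\in B$. $\square$

The next proposition is the main step.

**Proposition 3.3.** *If $x_k\to x^*\in\bigcap_{k\ge0}B_k$, then $y_k\to x^*$.*

*Proof.* Put $u_k=y_k-x^*$, $e_k=x_k-x^*$ and
$$T_k=\|u_k\|^2+\|u_{k+1}\|^2+d_k=2\langle u_k-u_{k+1},u_k\rangle+2\|u_{k+1}\|^2 .$$
For $k\ge1$, let $\alpha_k=\lambda_{k-1}/\lambda_k\geq 1$ and $\beta_k=\lambda_{k-1}/\lambda_{k+1}$. Both ratios tend to $1$, since $\{\lambda_k\}$ has a positive limit by Lemma 3.1.

Multiplied by $2\lambda_{k-1}$, the inequality $h_k(x^*)\le0$ reads
$$2\langle u_k-u_{k+1},u_k-e_{k-1}\rangle+2\alpha_k\langle u_{k+1},u_{k+1}-e_k\rangle\le\mu\beta_k(d_{k-1}+d_k).$$
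Since $\alpha_k\ge1$, the terms on the left that do not contain $e_{k-1}$ or $e_k$ add up to at least $T_k$. For the other two, use the Cauchy–Schwarz inequality, noting that $2\|u_k-u_{k+1}\|$ and $2\|u_{k+1}\|$ are at most $2\sqrt{T_k}\le1+T_k$. We obtain
$$T_k\le\mu\beta_k(d_{k-1}+d_k)+\varepsilon_k(1+T_k),\qquad\text{where }\ \varepsilon_k=\|e_{k-1}\|+\alpha_k\|e_k\|\to0.\tag{3.5}$$

Fix $\theta\in(\mu,\frac12)$. For large $k$ we have $\mu\beta_k+\varepsilon_k\le\theta$. Since $d_j\le T_j$, (3.5) then gives $T_k\le\theta(T_{k-1}+T_k)+\varepsilon_k$, and so
$$T_k\le q\,T_{k-1}+2\varepsilon_k,\qquad q=\frac\theta{1-\theta}<1.$$
Iterating from a large index $n$ yields $T_k\le q^{k-n}T_n+\frac2{1-q}\sup_{j>n}\varepsilon_j$ for $k>n$. Letting $k\to\infty$ and then $n\to\infty$ shows that $T_k\to0$. Hence $u_k\to0$. $\square$

**Theorem 3.4** ([6, Theorem 3.8])**.** *Let $f$ satisfy $A_1$–$A_3$, and let $\{x_k\}$ be generated by Algorithm 1. Suppose that $S_D(f,K)\neq\emptyset$ or that $\{x_k\}$ is bounded. Then $\{x_k\}$ converges strongly to a point $x^*\in S(f,K)$. Moreover, $x^*=P_{\bigcap_kB_k}(x_0)$ and $y_k\to x^*$.*

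*Proof.* By Lemma 3.2 and Proposition 3.3, both sequences converge to $x^*=P_{\bigcap_kB_k}(x_0)$. Fix $y\in K$. Since the stepsizes are bounded away from zero, each term of $h_k(y)$ in (3.3) tends to $0$. Therefore $A_1$ and (3.4) give
$$f(x^*,y)\ge\limsup_{k\to\infty}f(y_k,y)\ge\lim_{k\to\infty}h_k(y)=0.\qquad\square$$

**Remark 3.5.** Theorem 3.4 remains true for every $\mu\in(0,\frac34)$. Indeed, the restriction $\mu<\frac12$ was used only to choose $\theta$. From
$$d_j\le2\big(\|u_j\|^2+\|u_{j+1}\|^2\big)=2(T_j-d_j)$$
we get $d_j\le\frac23T_j$. Using this in (3.5) in place of $d_j\le T_j$, we may take any $\theta\in(\frac23\mu,\frac12)$, and the rest of the proof is unchanged.

The following example, in which the iterates are bounded, shows that the theorem is false for every $\mu\ge\frac34$.

**Example 3.1.** Let $H=\mathbb R$, $K=[-1,1]$, $A(x)=1+x-x^2$ and
$$f(x,y)=A(x)(y-x)+4x^2 .$$
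Conditions $A_1$ and $A_2$ are clear. Since $A$ is $3$-Lipschitz on $K$ and
$$f(x,z)-f(x,y)-f(y,z)=(A(x)-A(y))(z-y)-4y^2,$$
condition $A_3$ holds with $c_1=c_2=\frac32$.

Take $\mu\ge\frac34$, $x_{-1}=x_0=0$, $y_{-1}=-1$ and $\lambda_{-1}=\lambda_0=1$. Here (3.1) reads $y_{k+1}=P_K(x_k-\lambda_kA(y_k))$, and $A(\pm1)=\pm1$. By induction, for all $k\ge0$,
$$y_k=(-1)^k,\qquad\Delta_k=0,\qquad\lambda_{k+1}=1,\qquad h_k(0)=3-4\mu\le0,\qquad x_{k+1}=0 .$$
Thus $\{x_k\}$ is bounded and converges to $0$. However, $f(0,-1)=-1$, so $0\notin S(f,K)$.
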